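\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\smparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcounter{algctr}
\newenvironment{algbox}[1]{\refstepcounter{algctr}%
\begin{tcolorbox}[colback=white,colframe=black,arc=0pt,boxrule=1pt]
\textbf{Algorithm \thealgctr.} #1\par\smallskip\hrule\smallskip}{\end{tcolorbox}}

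\newcommand{\mainthm}{Fix a constant $\epsilon\in(0,1)$. There is a randomized \MPC{} algorithm with $O(n^\epsilon)$ space per machine and $\Ot(m)$ total space that, on any graph with $n$ vertices, $m$ edges and arboricity $\alpha$, with high probability finds a maximal independent set (or a maximal matching) in $O(\sqrt{\log\alpha}\cdot\log\log\alpha+\log\log n)$ rounds. The algorithm is not told $\alpha$.}

\title{Massively Parallel MIS and Maximal Matching on Sparse Graphs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\setlength{\parskip}{0.4em}
Behnezhad, Derakhshan, Hajiaghayi and Karp showed that a maximal independent set (MIS) and a maximal matching of a graph of arboricity $\alpha$ can be found, with high probability, in $O(\sqrt{\log\alpha}\cdot\log\log\alpha+\log^2\log n)$ rounds of Massively Parallel Computation (\MPC{}), with $O(n^\epsilon)$ space per machine for any constant $\epsilon\in(0,1)$ and $\Ot(m)$ total space. Ghaffari, Grunau and Jin lowered the second term to $\log\log n$. We give a short proof of the theorem in this stronger form.

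Earlier proofs split the degrees into classes and handle each class with its own instance of a degree reduction. We use one rule for all degrees and both problems: vertices pick random neighbors, and conflicts are decided in favor of the larger degree. Counting walks of length at most three shows that the rule thins out all large degrees at once. One application of Markov's inequality then bounds the local space, the total space and the number of rounds.

We also prove the bound for low-degree graphs that the earlier proofs take as a black box. The only outside result we use is constant-round sorting and prefix sums.
\end{abstract}

\section{Introduction}

The \MPC{} model \cite{KSV,GSZ} describes computation on data spread over many small machines. For graph problems it is most demanding when a machine holds only $n^\epsilon$ words, far fewer than the number $n$ of vertices. In this regime, the classical parallel algorithms for MIS and maximal matching \cite{Luby,II} take $O(\log n)$ rounds. Ghaffari and Uitto \cite{GU} need only $O(\sqrt{\log\Delta}\cdot\log\log\Delta+\sqrt{\log\log n})$ rounds, where $\Delta$ is the maximum degree.

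Even a tree can have very large degrees. Behnezhad, Derakhshan, Hajiaghayi and Karp \cite{BDHK} showed that, for an additional $O(\log^2\log n)$ rounds, $\Delta$ can be replaced by the \emph{arboricity} $\alpha$, the least number of forests that cover the edges. Their proof starts from a routine of Barenboim, Elkin, Pettie and Schneider \cite{BEPS} that attacks the degrees between $\sqrt\Delta$ and $\Delta$. It runs the routine on $O(\log\log n)$ degree classes in turn, and within each class it rations memory among the surviving vertices. Later proofs \cite{GGJ,FGG} save time by working on the classes concurrently, and must then control how the classes interfere. This suggests a question.

\begin{quote}\itshape
Is there a degree reduction that needs no degree classes, and whose analysis already shows that it fits in memory?
\end{quote}

\smparagraph{A proof without degree classes.} We give such a reduction in Algorithm~\ref{alg:reduce}. Its only parameter is a threshold $\tau$ below which degrees are left alone. For every $d\ge\tau$ simultaneously, one step multiplies the expected number of vertices of degree at least $d$ by at most $6\alpha^2/d$ (Lemma~\ref{lem:decay}). This inequality has no error term from other degrees and assumes nothing about the maximum degree. As a result, plain doubling of neighborhoods fits in memory and brings the maximum degree down to $O(\alpha^4)$ in $O(\log\log n)$ rounds.

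\smparagraph{The low-degree case.} The proofs in \cite{BDHK,BFU,GGJ} end by invoking \cite{GU}. A reader willing to do the same can skip Section~\ref{sec:low}. We include that section so that the whole theorem is proved here, including the total space bound for matching. It follows the sparsification strategy of \cite{Gha17,GU}, with a short analysis by a potential function.

\subsection{The \MPC{} Model}

The edges of a simple graph $G$ are distributed arbitrarily among machines that hold $O(n^\epsilon)$ words of $O(\log n)$ bits each. In a round, every machine computes on its own data and then sends and receives $O(n^\epsilon)$ words. A computation is \emph{within budget} if it obeys this limit and uses $\Ot(m)=m\poly\log n$ words in total. Isolated vertices do not appear in the input and lie in every MIS, so we ignore them and assume $n\le 2m$.

Hidden constants may depend on $\epsilon$. ``With high probability'' means with probability at least $1-n^{-a}$ for any chosen constant $a$. Logarithms are in base 2, and in round bounds $\alpha$ stands for $\max\{\alpha,4\}$. We write $N[v]$ for the set consisting of $v$ and its neighbors.

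\subsection{Further Related Work}

\noindent\textbf{Other proofs of the theorem.} Brandt, Fischer and Uitto \cite{BFU} obtained the result of \cite{BDHK} independently, by computing a layering of the graph for each degree class; the two papers were merged in \cite{merged}. Ghaffari, Grunau and Jin \cite{GGJ} reached the round bound of Theorem~\ref{thm:main} by pipelining the classes, which requires tracking vertices with pending states and storing message histories. Their bound is still listed as the best known in \cite{BLMU}.

\smparagraph{The closest work.} The simplest earlier degree reduction in $O(\log\log n)$ rounds that we know is due to Fischer, Giliberti and Grunau \cite{FGG}. The plan of making progress on all degrees in one local step, and then growing all neighborhoods at the same rate, is theirs. Their step extracts a structured subgraph for each class as in \cite{BEPS}, keeps these subgraphs apart, and applies a second-moment argument in each. The resulting recurrence ties each class to all higher ones, and the simulation needs a preprocessing stage. Lemma~\ref{lem:decay} removes the need for all of these. Their reduction is deterministic and uses linear space, and we do not recover either property.

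\smparagraph{Borrowed ideas.} Random proposals go back to \cite{II}, and priority by degree to \cite{Luby}. Fixing an orientation only for the analysis is standard; see, e.g., \cite{BLMU}. Neighborhood doubling is from \cite{LW}. Keeping only the high-degree vertices and their neighbors, and spending the freed space on larger neighborhoods, is from \cite{BDHK}. Charging a neighborhood to a nearby vertex of largest degree appears in \cite{GGJ}.

In Section~\ref{sec:low}, the rule of halving and doubling probabilities is that of Scott, Jeavons and Xu \cite{SJX} (see also \cite{Gha16}). Casteigts et al.\ \cite{CMRZ} analyze it with a quantity related to our potential. Suspending crowded vertices and drawing the randomness of a phase in advance are from \cite{Gha17,GU}. The last phase uses the shattering argument of \cite{Beck,BEPS}; see \cite{GHMN} for a recent treatment of the joint probability bounds that it needs.

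\section{Technical Overview}

We prove the following statement.

\begin{tcolorbox}[colback=black!10,colframe=black!10,arc=0pt]
\begin{theorem}\label{thm:main}
\mainthm
\end{theorem}
\end{tcolorbox}

\begin{remark}
Theorem~\ref{thm:main} implies the main theorem of \cite{BDHK}, which has $\log^2\log n$ in place of $\log\log n$. The stronger bound is due to \cite{GGJ}. Our contribution is the proof.
\end{remark}

\smparagraph{Why the degrees drop.} Each vertex $v$ of large degree picks a random neighbor $f(v)$, and withdraws if $f(v)$ has larger degree than $v$. We can delete $v$ by putting $f(v)$ in the independent set, or the edge $vf(v)$ in the matching. Two picks conflict if they are equal or adjacent, and the picker of larger degree prevails. A vertex of degree at least $d$ can therefore be defeated only by another such vertex, which is why each $d$ can be analyzed on its own. A defeat is witnessed by a short walk $v,f(v),f(w),w$, and an orientation with out-degree $\alpha$ makes these walks easy to count.

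\smparagraph{Why the neighborhoods fit.} After $t$ steps, the expected number of vertices of degree at least $d\ge\tau\ge36\alpha^4$ is at most $nd^{-t/2}$. To simulate $r$ steps at once, we collect balls of radius $4r$. A vertex of degree $d$ is responsible for $d^{O(r)}$ words of these balls. So once $t$ is a large constant times $r$, the balls have linear total size, and $t$ can be doubled in $O(1)$ rounds. We measure the balls by the sum of a high power of their sizes, so the same estimate shows that each ball fits on one machine.

\smparagraph{Finishing.} On the remaining graph we run a marking process in which survival probabilities decay exponentially in the number $t$ of steps. The next $k$ steps can be simulated on a sampled subgraph, at the cost of a factor $2^{O(k^2)}$ in space. The decay pays for this when $k$ is a small constant times $\sqrt t$. After $O(\sqrt{\log\Delta})$ such phases only small components survive, and one more phase finishes them.

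\section{Basic Tools for \MPC{}}

\subsection{Aggregation and Look-Ups}

We use one result from the literature \cite{Goodrich,GSZ}: for constant $\epsilon>0$, sorting and prefix sums on $N\le\poly(n)$ words take $O(1)$ rounds with $O(n^\epsilon)$ space per machine and $O(N)$ total space. As usual, this gives two operations in $O(1)$ rounds.

\begin{description}[itemsep=0pt]
\item[Aggregation.] Every vertex, whatever its degree, learns the sum or maximum of values on its edges or neighbors, or the name of its $i$th neighbor for an $i$ of its choice.
\item[Look-up.] Lists are stored under keys, and each requester receives the lists it asks for, provided that its requests and answers have $O(n^\epsilon)$ words. The total space is linear in the size of the lists, requests and answers.
\end{description}

The sizes of the answers can be computed before a look-up is served. We can therefore give a randomized \emph{run} a fixed space allowance and abandon it if it is about to exceed the allowance. Our runs succeed with constant probability, and success can be checked by aggregation. Making $O(\log n)$ independent runs side by side gives high probability within budget.

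\subsection{Growing Balls}

Let $B_r(v)$ be the set of vertices within distance $r$ of $v$ in a graph $F$. To \emph{collect} the $r$-balls is to store, for each $v$, the subgraph induced by $B_r(v)$ on a single machine.

\begin{definition}
Let $c=\lceil 8/\epsilon\rceil$. The \emph{$r$-volume} of $F$ is $\vol_r(F)=\sum_{v}|B_r(v)|^c$.
\end{definition}

The volume cannot increase when we decrease $r$ or pass to a subgraph.

\begin{lemma}\label{lem:collect}
Let $F$ be given by its vertices and edges, let $r\ge1$, and suppose $\vol_r(F)=O(m)$. Each of the following takes $O(1)$ rounds within budget: collecting the $1$-balls; collecting the $r$-balls given the $\lceil r/2\rceil$-balls; and delivering vertex labels of $\poly\log n$ words to all collected $r$-balls. In particular, the $r$-balls can be collected from scratch in $O(1+\log r)$ rounds.
\end{lemma}

\begin{proof}
The set $B_1(v)$ comes from the adjacency list of $v$. The set $B_r(v)$ is the union of the sets $B_{\lceil r/2\rceil}(u)$ over $u\in B_{\lfloor r/2\rfloor}(v)$. The edges inside a ball are found by looking up all pairs of its vertices, and labels are looked up directly. In each case $v$ handles at most $|B_r(v)|^2\poly\log n$ words. These amounts sum to $\Ot(m)$. Each fits on a machine because $|B_r(v)|^2=O(m^{2/c})=O(n^{\epsilon/2})$.
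\end{proof}

\begin{lemma}\label{lem:volume}
If every $r$-ball of $F$ contains a vertex whose degree in $F$ is at least $\tau\ge0$, then
\[
\vol_r(F)\le\sum_{w:\ \deg w\ge\tau}(\deg w+1)^{(c+1)r}.
\]
\end{lemma}

\begin{proof}
Charge $v$ to a vertex $w$ of largest degree in $B_r(v)$, and let $d=\deg w$. From any vertex, at most $(d+1)^r$ vertices can be reached by paths of length at most $r$ whose vertices all have degree at most $d$. Applied from $v$, this gives $|B_r(v)|\le(d+1)^r$. Applied from $w$, it shows that at most $(d+1)^r$ vertices are charged to $w$.
\end{proof}

\section{The Algorithms for Maximal Matching \& MIS}

Section~\ref{sec:low} handles graphs of small degree. Sections~\ref{sec:step} and~\ref{sec:main} reduce the general case to that one and use only the statement of Lemma~\ref{lem:low}.

\subsection{Low-Degree Graphs}\label{sec:low}

\begin{lemma}\label{lem:low}
Let $R$ be a subgraph of $G$, and let $\Delta$ be the larger of $4$ and its maximum degree. With high probability, an MIS (or a maximal matching) of $R$ can be found within budget in $O(\sqrt{\log\Delta}\cdot\log\log\Delta+\log\log n)$ rounds.
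\end{lemma}

Isolated vertices of $R$ go straight into the MIS, so assume there are none. We want an MIS of a graph $L$, which is $R$ itself or, for matching, its line graph. The line graph is never built in full. Call the vertices of $L$ \emph{items}. Neighborhoods and distances of items refer to $L$, which never changes. There are at most $2m$ items, and $|N[v]|\le D:=2\Delta$ for each item $v$.

We grow an independent set $I$ of items. An item $v$ is \emph{live} while $N[v]\cap I=\emptyset$. Every item, live or not, has a \emph{weight} $p_v$, initially $1$, and a \emph{load} $\ell_v=\sum_{u\in N[v]}p_u$.

\begin{algbox}{One marking step.}\label{alg:mark}
\begin{enumerate}[label=(\arabic*),itemsep=0pt,leftmargin=*]
\item Depending only on earlier steps, some live items are declared \emph{awake}. They must include all live items of load less than $1$.
\item Each awake item $v$ is \emph{marked} independently with probability $p_v$. An awake item with no marked neighbor is \emph{free}.
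\item Free marked items join $I$. Free unmarked items double their weight. Every item that does not double its weight halves it.
\end{enumerate}
\end{algbox}

The set $I$ stays independent. Weights never exceed $1$, since an awake item of weight $1$ is always marked.

\begin{lemma}\label{lem:survive}
Let $U$ be a set of items at pairwise distance at least $5$. The probability that all of them are live after $t$ steps is at most $\prod_{v\in U}\big(2\,|N[v]|\cdot0.92^t\big)$.
\end{lemma}

\begin{proof}
Let $\Psi_v=(\ell_v+2)\,p_v^{-1/8}$ while $v$ is live, and $\Psi_v=0$ afterwards. Condition on the history before a step in which $v$ is live, and use primes for values after the step. Let $S$ be the event that $v$ stays live, and let $\kappa=1-\Pr[S]$.

Take an outcome in which $S$ holds and $u\in N[v]$ is free. Then $u$ is unmarked. Marking $u$ in addition makes it the only item of $N[v]$ that joins $I$, and multiplies the probability of the outcome by $p_u/(1-p_u)\ge p_u$. Hence
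\[
\sum_{u\in N[v]}p_u\Pr[S\text{ and $u$ is free}]\le\sum_{u\in N[v]}\Pr[u\text{ is the only item of $N[v]$ to join}]\le\kappa .
\]
Only free items double and the rest halve, so $\E[\ell'_v\mathbf 1_S]\le\ell_v/2+3\kappa/2$.

Next, $\Pr[v\text{ is not free}]\le\ell_v$. This is a union bound if $v$ is awake, and otherwise $\ell_v\ge1$. On $S$, the factor $p_v^{-1/8}$ is multiplied by $2^{-1/8}<0.92$ if $v$ is free, and by $2^{1/8}<1.1=0.92+0.18$ if not. Therefore
\begin{align*}
p_v^{1/8}\,\E[\Psi'_v]&\le1.1\,(\ell_v/2+3\kappa/2)+2\,\big(0.92\,(1-\kappa)+0.18\,\ell_v\big)\\
&=0.91\,\ell_v+1.84-0.19\,\kappa\ \le\ 0.92\,(\ell_v+2),
\end{align*}
that is, $\E[\Psi'_v]\le0.92\,\Psi_v$.

Given the history, $\Psi'_v$ depends only on the marks within distance $2$ of $v$. The variables $\Psi'_v$ for $v\in U$ are thus conditionally independent, and each step multiplies $\E\prod_{v\in U}\Psi_v$ by at most $0.92^{|U|}$. To finish, note that $\Psi_v\le3|N[v]|$ initially and that $\Psi_v\ge2$ while $v$ is live.
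\end{proof}

\smparagraph{Phases.} We group the steps into phases. At the start of a phase of $k$ steps, let $A$ be the set of live items of load less than $2^k$. During the phase, the awake items are the members of $A$ that are still live. This is allowed, because a load falls by at most a factor of $2$ per step.

Each $v\in A$ draws uniform numbers $\xi_{v,1},\dots,\xi_{v,k}\in[0,1)$ in advance. It is marked in step $i$ if it is awake and $\xi_{v,i}$ is below its current weight. Call $v\in A$ a \emph{candidate} if some $\xi_{v,i}$ is below $2^kp_v$, where $p_v$ is its weight at the start of the phase. Only candidates can be marked. Let $Q$ be the subgraph of $L$ that they induce.

If $\vol_{2k}(Q)=O(m)$, the phase takes $O(1+\log k)$ rounds within budget, as follows. We build $Q$ by filtering the edges of $R$ or, for matching, by letting each candidate look up the candidates at its two endpoints. A step at a candidate depends only on candidates within distance $2$ in $Q$. So the $2k$-ball of a candidate, labeled with weights and random numbers, determines when it is marked and when it joins $I$. We collect these balls by Lemma~\ref{lem:collect}. Every other item then learns by aggregation in which steps a neighbor was marked or joined, and updates its weight and status. For matching, this information and the loads are aggregated at the two endpoints. There will be $O(\log n)$ steps in all, so $O(\log n)$ bits suffice for each weight, load and random number.

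\begin{lemma}\label{lem:phase}
There is a constant $b$ such that, for all fixed $t\ge0$ and $k\ge1$, a phase of $k$ steps that starts after $t$ steps has $\E[\vol_{2k}(Q)]\le m\cdot2^{bk^2}\cdot0.96^t$.
\end{lemma}

\begin{proof}
Condition on the first $t$ steps. Each $v\in A$ is a candidate independently, with probability at most $k2^kp_v\le4^kp_v$. Given that $v$ is a candidate, $Y=\deg_Qv+1$ is a sum of independent indicators, and $\E Y\le4^k\ell_v+1\le8^k+1$. Any such sum satisfies $\E[Y^q]\le(\E Y+q-1)^q$: when the power is expanded, each successive index either repeats one of at most $q-1$ earlier indices or contributes its own probability. Lemma~\ref{lem:volume} with $\tau=0$ and $q=2(c+1)k$ now bounds the conditional expectation of the volume by
\[
4^k(8^k+q)^q\sum_{v\in A}p_v=2^{O(k^2)}\sum_{v\in A}p_v .
\]

To bound the last sum, assign each item to a vertex $z$ of $R$: a vertex to itself, and an edge to an endpoint of larger degree. Let $g=\deg_Rz$. At most $g$ items are assigned to $z$, they are pairwise adjacent, and each has $|N[v]|\le2g$. Those in $A$ have total weight less than $2^k$, since they all count towards the load of any one of them. By Lemma~\ref{lem:survive}, the probability that any item assigned to $z$ is live is at most
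\[
\min\{1,\,4g^2\cdot0.92^t\}\le\sqrt{4g^2\cdot0.92^t}\le2g\cdot0.96^t .
\]
Summing over $z$ gives $\E\sum_{v\in A}p_v\le2^k\cdot4m\cdot0.96^t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Choose a constant $\delta\in(0,1)$ with $4^{b\delta^2}\cdot0.96\le0.98$. Give the phase that starts after $t$ steps the length $k=1+\lfloor\delta\sqrt t\rfloor$. Since $k^2\le2+2\delta^2t$, its expected volume is at most $4^bm\cdot0.98^t$, and these bounds sum to $O(m)$. Run such phases until $t\ge T$, where $T=O(\log\Delta)$ is chosen so that $2D\cdot0.92^T\le D^{-5c-11}$. It takes $O(1)$ phases to raise $\sqrt t$ by one. So there are $O(\sqrt{\log\Delta})$ phases, of $O(\log\log\Delta)$ rounds each.

Then run a last phase of $O(\log n)$ steps, in which all live items are awake and are treated as candidates. It takes $O(\log\log n)$ rounds. By Lemma~\ref{lem:survive}, it leaves no live item with probability at least $0.9$, and in that case $I$ is maximal. The volume of this phase is at most $\sum_v|K_v|^c$, where $K_v$ is the component of $v$ among the items that are live at its start (empty if $v$ is not live). We claim that $\E|K_v|^c\le1$.

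Suppose $|K_v|>(s-1)D^4$. Starting with $v$, we can choose $s$ items of $K_v$, each at distance exactly $5$ from the set of earlier ones. Indeed, fewer than $s$ items have at most $(s-1)D^4$ items within distance $4$. So some item of $K_v$ is farther away, and a path to it from $v$ in $K_v$ passes through distance exactly $5$. The chosen set can be traversed from $v$ in $2(s-1)$ jumps of length $5$, by walking around a tree. There are thus at most $D^{10s}$ possibilities for it. By Lemma~\ref{lem:survive}, each is entirely live with probability at most $D^{-(5c+11)s}$. Using $sD^4\le D^{5s}$,
\[
\E|K_v|^c\le\sum_{s\ge1}(sD^4)^c\,D^{10s}\,D^{-(5c+11)s}\le\sum_{s\ge1}D^{-s}\le1 .
\]

The volumes of all phases therefore have expected sum $O(m)$. By Markov's inequality, they are all $O(m)$ with probability at least $0.9$. So a run finishes within budget, with no live item left, with probability at least $0.8$. We make $O(\log n)$ runs in parallel and keep a successful one.
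\end{proof}

\subsection{A Degree Reduction Lemma}\label{sec:step}

Fix a threshold $\tau\ge2$ and call a vertex \emph{high} if its degree is at least $\tau$. Degrees and neighborhoods now refer to the current graph. We \emph{rank} the vertices by degree, breaking ties by ID.

\begin{algbox}{One degree reduction step.}\label{alg:reduce}
\begin{enumerate}[label=(\arabic*),itemsep=0pt,leftmargin=*]
\item Each high vertex $v$ independently picks a uniformly random neighbor $f(v)$. It \emph{proposes} if $\deg f(v)\le\deg v$.
\item A proposer $v$ \emph{wins} if it has the highest rank among the proposers $w$ with $f(w)\in N[f(v)]$.
\item \textbf{For MIS:} for each winner $v$, add $f(v)$ to the solution and delete $N[f(v)]$.\\
\textbf{For matching:} for each winner $v$, add the edge $vf(v)$ and delete its endpoints.
\end{enumerate}
\end{algbox}

The relation $f(w)\in N[f(v)]$ is symmetric, so it never holds for two distinct winners. Their picks are therefore distinct and non-adjacent. Their edges are also disjoint, since $f(w)=v$ or $f(v)=w$ would make the picks adjacent. Hence, after any number of steps, adding a maximal solution of the remaining graph gives a maximal solution of $G$. In both problems, every winner is deleted.

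\begin{lemma}\label{lem:decay}
Apply Algorithm~\ref{alg:reduce} to a graph of arboricity at most $\alpha$. Let $d\ge\tau$, and let $H$ be the set of vertices of degree at least $d$. The expected number of vertices of $H$ that do not win is at most $6\alpha^2|H|/d$.
\end{lemma}

\begin{proof}
Root the trees of the $\alpha$ forests and direct each edge towards its root. Every out-degree is then at most $\alpha$. At most $\alpha|H|$ edges have their tail in $H$, and an endpoint in $H$ picks a given edge with probability at most $1/d$. So in expectation at most $2\alpha|H|/d$ vertices of $H$ pick such an edge.

Any other $v\in H$ picks a vertex $u\notin H$ with $u\to v$, and therefore proposes. If it does not win, there is a proposer $w\ne v$ of higher rank with $x:=f(w)\in N[u]$. Then $w\in H$ and $\deg x\le\deg w$. A fixed tuple $(v,u,x,w)$ with these properties has $f(v)=u$ and $f(w)=x$ with probability $1/(\deg v\cdot\deg w)$. There are three kinds of tuples.
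\begin{itemize}[itemsep=2pt]
\item \emph{$x=u$ or $x\to u$.} Given $w$, there are at most $\deg w$ choices for $x$, then $\alpha+1$ for $u$, then $\alpha$ for $v$.
\item \emph{$u\to x$ and $w\to x$.} Given $w$, there are at most $\alpha$ choices for $x$, then $\deg x\le\deg w$ for $u$, then $\alpha$ for $v$.
\item \emph{$u\to x$ and $x\to w$.} Given $v$, there are at most $\deg v$ choices for $u$, then $\alpha$ for $x$, then $\alpha$ for $w$.
\end{itemize}
In each case the given vertex ranges over $H$. Its degree cancels one factor of the probability, and the other factor is at most $1/d$. The tuples thus contribute at most $(3\alpha^2+\alpha)|H|/d$. The total is at most $(3\alpha^2+3\alpha)|H|/d\le6\alpha^2|H|/d$.
\end{proof}

Let $G_t$ be the graph left after $t$ steps, and let $h_t(d)$ be the number of its vertices of degree at least $d$. Degrees and arboricity never increase, so Lemma~\ref{lem:decay} gives
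\begin{equation}\label{eq:tail}
\E[h_t(d)]\le n\,(6\alpha^2/d)^t\le n\,d^{-t/2}\qquad\text{whenever } d\ge\tau\ge36\alpha^4 .
\end{equation}

\subsection{The Main Algorithm}\label{sec:main}

It remains to carry out $O(\log n)$ steps of Algorithm~\ref{alg:reduce} in $O(\log\log n)$ rounds.

\begin{lemma}\label{lem:reduce}
For each $\tau\ge2$ there is a run of $O(\log\log n)$ rounds, within budget, that simulates steps of Algorithm~\ref{alg:reduce} and either reports failure or leaves a graph of maximum degree less than $\tau$. If $\tau\ge36\alpha^4$, it succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $F_t$ be the subgraph of $G_t$ induced by the high vertices and their neighbors, so that $F_0\supseteq F_1\supseteq\cdots$. Passing from $G_t$ to $F_t$ preserves the neighbors of every high vertex, and all other vertices keep a degree below $\tau$. This remains true as vertices are deleted. So all later steps have the same picks and winners whether we start from $G_t$ or from $F_t$.

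Whether a vertex $y$ wins or is deleted in a step depends only on the proposers whose picks are within distance $2$ of $y$. These proposers are within distance $3$ of $y$, so the $4$-ball of $y$ contains all their neighbors. By induction, the $4r$-balls of $F_t$, labeled with random numbers, determine the winners of the next $r$ steps and their picks.\footnote{For each step, $v$ draws an $O(\log n)$-bit integer in advance. Its residue modulo the current degree selects a neighbor in order of ID. With enough bits, the deviation from uniform picks changes the success probability by less than $1/10$.}

\smparagraph{The schedule.} Let $C=16(c+1)+4$. Perform the first $C$ steps directly. Each takes $O(1)$ aggregations; the winners are found by computing the highest-ranked proposer that picks each vertex, and then the maximum of these over each $N[u]$. Collect the $4$-balls of $F_C$.

Now run a \emph{stage} for each power of two $r<\log n$, in increasing order. Stage $r$ starts at time $t=Cr$ with the $4r$-balls of $F_t$, and repeats the following $C$ times:
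\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item deliver fresh random numbers to the balls and simulate $r$ steps;
\item compute $G_{t+r}$ and $F_{t+r}$ from the winners and their picks, by aggregation;
\item tell each ball which of its vertices lie in $F_{t+r}$, trim it to a $4r$-ball of $F_{t+r}$ (or drop it if its center is gone), and increase $t$ by $r$.
\end{enumerate}
Now $t=2Cr$, and one doubling gives the $8r$-balls for the next stage. By Lemma~\ref{lem:collect}, every stage takes $O(1)$ rounds within budget, provided that $\vol_{4r}(F_{Cr})\le n$ for all $r$. The run reports failure if it is abandoned for lack of space, or if a high vertex remains at the end.

\smparagraph{The analysis.} Let $\tau\ge36\alpha^4$. Every vertex of $F_{Cr}$ is high or has a high neighbor, so Lemma~\ref{lem:volume} gives
\[
\vol_{4r}(F_{Cr})\le Z_r:=\sum_{w\text{ high in }G_{Cr}}(\deg w+1)^{4(c+1)r}.
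\]
By \eqref{eq:tail} and $d+1\le d^2$,
\[
\E\sum_{r\ge1}Z_r\le n\sum_{r\ge1}\sum_{d\ge\tau}d^{\,8(c+1)r-Cr/2}\le n\sum_{d\ge36}\sum_{r\ge1}d^{-2r}\le\frac n{35}.
\]
So with probability at least $34/35$ we have $Z_r\le n$ for all $r$. Then all stages stay within budget. Moreover, the run ends at a time $Cr$ with $r\ge\log n$. At that time a single high vertex would make $Z_r>n$, so none is left.
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{thm:main}.} (restated) \emph{\mainthm}

\begin{proof}
For each $\tau=2,4,\dots,2^{\lceil\log n\rceil}$, make $O(\log n)$ independent runs of Lemma~\ref{lem:reduce}, all in parallel. This multiplies the total space by $O(\log^2n)$. Keep a successful run with the smallest $\tau$.

For the largest threshold no vertex is high, so its runs always succeed. For each threshold $\tau\ge36\alpha^4$, some run succeeds with high probability. Hence, with high probability, the run we keep leaves a graph $R$ of maximum degree less than $72\alpha^4$. Lemma~\ref{lem:low} solves $R$ in $O(\sqrt{\log\alpha}\cdot\log\log\alpha+\log\log n)$ further rounds. The union of the two solutions is an MIS, or a maximal matching, of $G$.
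\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BEPS} L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider. The locality of distributed symmetry breaking. \emph{J. ACM}, 63(3), 2016.

\bibitem{BLMU} M.~Baumecker, R.~Latypov, Y.~Maus, and J.~Uitto. Near-optimal distributed 2-ruling sets on graphs with low arboricity. arXiv:2606.11974, 2026.

\bibitem{Beck} J.~Beck. An algorithmic approach to the Lov\'asz local lemma. I. \emph{Random Structures \& Algorithms}, 2(4), 1991.

\bibitem{merged} S.~Behnezhad, S.~Brandt, M.~Derakhshan, M.~Fischer, M.~Hajiaghayi, R.~M. Karp, and J.~Uitto. Massively parallel computation of matching and MIS in sparse graphs. In \emph{PODC}, 2019.

\bibitem{BDHK} S.~Behnezhad, M.~Derakhshan, M.~Hajiaghayi, and R.~M. Karp. Massively parallel symmetry breaking on sparse graphs: MIS and maximal matching. arXiv:1807.06701, 2018.

\bibitem{BFU} S.~Brandt, M.~Fischer, and J.~Uitto. Matching and MIS for uniformly sparse graphs in the low-memory MPC model. arXiv:1807.05374, 2018.

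\bibitem{CMRZ} A.~Casteigts, Y.~M\'etivier, J.~M. Robson, and A.~Zemmari. Design patterns in beeping algorithms: Examples, emulation, and analysis. arXiv:1607.02951, 2016.

\bibitem{FGG} M.~Fischer, J.~Giliberti, and C.~Grunau. Deterministic massively parallel symmetry breaking for sparse graphs. In \emph{SPAA}, 2023. arXiv:2301.11205.

\bibitem{Gha16} M.~Ghaffari. An improved distributed algorithm for maximal independent set. In \emph{SODA}, 2016.

\bibitem{Gha17} M.~Ghaffari. Distributed MIS via all-to-all communication. In \emph{PODC}, 2017.

\bibitem{GGJ} M.~Ghaffari, C.~Grunau, and C.~Jin. Improved MPC algorithms for MIS, matching, and coloring on trees and beyond. In \emph{DISC}, 2020. arXiv:2002.09610.

\bibitem{GHMN} M.~Ghaffari, M.~M. Halld\'orsson, Y.~Maus, and A.~Nolin. Robust shattering arguments. arXiv:2606.27847, 2026.

\bibitem{GU} M.~Ghaffari and J.~Uitto. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. In \emph{SODA}, 2019. arXiv:1807.06251.

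\bibitem{Goodrich} M.~T. Goodrich. Communication-efficient parallel sorting. \emph{SIAM J. Comput.}, 29(2), 1999.

\bibitem{GSZ} M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.

\bibitem{II} A.~Israeli and A.~Itai. A fast and simple randomized parallel algorithm for maximal matching. \emph{Inf. Process. Lett.}, 22(2), 1986.

\bibitem{KSV} H.~Karloff, S.~Suri, and S.~Vassilvitskii. A model of computation for MapReduce. In \emph{SODA}, 2010.

\bibitem{LW} C.~Lenzen and R.~Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. In \emph{PODC}, 2010.

\bibitem{Luby} M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM J. Comput.}, 15(4), 1986.

\bibitem{SJX} A.~Scott, P.~Jeavons, and L.~Xu. Feedback from nature: An optimal distributed algorithm for maximal independent set selection. In \emph{PODC}, 2013.

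\end{thebibliography}

\end{document}
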